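# Overfitting the Divergence Score of Graph Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

The divergence score of Kamiński, Prałat and Théberge ranks embeddings of a graph without supervision. It fits a Geometric Chung-Lu model with a decay exponent $\alpha$ to an embedding, and compares expected with observed edge counts within and between $\ell$ communities. We ask what a low score can certify when $\alpha$ is unrestricted, as it is in the definition.

Suppose that the communities are pairwise adjacent, are assortative with a fixed margin, and have volumes at least a large constant times $D\ell$, where $D$ is the maximum degree. We construct an embedding in the line whose score is exactly zero, using only degrees, community labels and edge counts between communities. If the volumes are $\omega(D\ell)$, then with high probability a uniformly random embedding in a cube of fixed dimension can be given score zero by moving each vertex by at most any fixed $\varepsilon>0$.

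For every Louvain partition of an $n$-vertex graph whose maximum and average degrees have the same order, the joint form of the score can be made $o(1)$ on the line whenever $\ell=o(\sqrt n)$. The order $\sqrt n$ is best possible in every fixed dimension $k$: there are bounded-degree graphs whose modularity-optimal partition has $O(\sqrt n)$ communities, and for which the scores of all embeddings in $\mathbb R^k$ are bounded away from zero.

## 1 Introduction

A graph embedding represents the vertices of a network by points, so that methods designed for vectors can be applied to it. There are many embedding algorithms, and their outputs often have to be compared without labelled data. Kamiński, Prałat and Théberge [1] proposed the divergence score for this task. It was later extended to directed graphs and supplemented by a local score [2]. In experiments it correlates strongly with performance in classification, community detection and link prediction [3], and it is used to evaluate new algorithms, including two-dimensional ones [4].

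The theorems in [1, 2] show that the underlying random graph model is well defined. They do not say which embeddings score well. The closest work on that question concerns other models. Low-dimensional dot-product embeddings cannot generate sparse graphs with many triangles [5] or many small communities [6]. Chanpuriya et al. [7] get around the first obstruction by placing cliques at well-separated points of a line and using a function of the distance. Our construction also starts from well-separated groups. However, it must reproduce the number of edges between *every* two communities, with prescribed degrees and a prescribed kernel.

We show that this can be done exactly, on the line, when the communities are large, assortative and pairwise adjacent. It can even be done inside a small perturbation of random noise. For such graphs, the empirical findings of [1, 3] cannot be upgraded to a guarantee that a best-scoring embedding displays the communities at a macroscopic scale. We then determine, up to a constant factor, the number of communities at which such overfitting can become impossible. In each fixed dimension, and for degrees of comparable size, it is of order $\sqrt n$.

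These results have three limitations. They concern constructed embeddings and do not contradict the experiments in [3]. Our low-dimensional constructions use large values of $\alpha$, which the definition allows but the implemented searches need not reach; the one in [1] stops at $10$. Finally, we do not treat the local score of [2].

Section 2 recalls the framework and states the results. Section 3 gives the construction and Section 4 the lower bound. Some open questions are collected in Section 5. The two main technical statements are proved in Appendices A and B.

## 2 General Framework

Let $G=(V,E)$ be a connected graph, other than a star, with $n$ vertices, $m$ edges and degrees $w_v$. Write $\operatorname{vol}(S)=\sum_{v\in S}w_v$. Fix a partition of $V$ into communities $C_1,\dots,C_\ell$, where $\ell\ge2$. Let $W_a=\operatorname{vol}(C_a)$ and $W_{\min}=\min_aW_a$, and let $e_{ab}$ be the number of edges between $C_a$ and $C_b$.

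### 2.1 The Divergence Score

Let $\mathcal E:V\to\mathbb R^k$ be a non-constant map, not necessarily injective. Let $d_{uv}$ be its Euclidean distances and $d_{\max}$ the largest of them. For $\alpha\ge0$, the *Geometric Chung-Lu model* assigns to distinct vertices $u,v$ the number
$$p_{uv}=x_ux_v\,g(d_{uv}),\qquad g(d)=(1-d/d_{\max})^\alpha ,$$
where the weights $x_v>0$ solve $\sum_{u\ne v}p_{uv}=w_v$ for all $v$. The kernel in [1] is a constant multiple of $g$, which gives the same $p_{uv}$. We read $p_{uv}$ as an expected number of edges; it is an edge probability if it is at most $1$.

Let $\mathbf c$ list the proportions of edges of $G$ inside each community and between each two communities. Let $\mathbf b=\mathbf b_{\mathcal E}(\alpha)$ list the expected proportions in the model. The score has two forms, both based on the Jensen–Shannon divergence.

- The *joint score* [2] is $\inf_\alpha \mathrm{JSD}(\mathbf b,\mathbf c)$.
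- The *split score* [1] separates both vectors into internal and external parts, normalizes each part, averages the two divergences, and takes the infimum over $\alpha$. It requires $G$ to have edges of both kinds. Without the normalization it would be half the joint score.

Values of $\alpha$ for which these quantities are undefined are skipped. By Pinsker's inequality and [8], with natural logarithms,
$$\tfrac18\|\mathbf b-\mathbf c\|_1^2\le \mathrm{JSD}(\mathbf b,\mathbf c)\le\|\mathbf b-\mathbf c\|_1 \tag{1}$$
for any two probability vectors. Since the model preserves degrees, the external entries determine the internal ones, and
$$\|\mathbf b-\mathbf c\|_1\le 2\sum_{a<b}|b_{ab}-c_{ab}|. \tag{2}$$

### 2.2 Results

A partition is *merge-stable* if merging two communities never increases modularity, that is, if $e_{ab}\le W_aW_b/(2m)$ for all $a\ne b$. Every modularity maximizer is merge-stable. So is every output of the Louvain algorithm run to completion [9, 10].

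For exact results we need a margin. Let $0<\delta<1$. We call numbers $e_{ab}\ge0$ *$\delta$-assortative* for volumes $W_a$ if there is a finite family $Y$ of non-zero vectors in $[0,\infty)^\ell$ such that
$$\sum_{y\in Y}y_a\le W_a\quad\text{and}\quad e_{ab}\le(1-\delta)\sum_{y\in Y}\frac{y_ay_b}{\|y\|_1}\qquad(a\ne b). \tag{3}$$
We use the same term for a partition with these counts and volumes. Condition (3) implies $\sum_{b\ne a}e_{ab}\le W_a$. It holds in two standard situations.

- *Merge-stability with a margin:* $e_{ab}\le(1-\delta)W_aW_b/(2m)$. Take the single vector $(W_1,\dots,W_\ell)$.
- *Weak communities with a margin:* $\sum_{b\ne a}e_{ab}\le(1-\delta)W_a/2$. For each adjacent pair take a vector with $y_a=y_b=2e_{ab}/(1-\delta)$ and zeros elsewhere. This is the decomposition used in [11] for diagonally dominant matrices.

We have not optimized the constants below.

**Theorem 1.** *Let $G$ have maximum degree $D$ and a $\delta$-assortative partition with $W_{\min}\ge15000\,D\ell/\delta^3$.*

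*(a) The infimum of each score over embeddings $V\to\mathbb R$ is zero.*

*(b) If every two communities are adjacent, then $\mathbf b_{\mathcal E}(\alpha)=\mathbf c$ for some $\mathcal E:V\to\mathbb R$ and some $\alpha=O\big(\ell m\log m/(\delta W_{\min})\big)$. In particular, both scores of $\mathcal E$ are zero.*

*The embeddings used depend only on the degrees, the partition and the numbers $e_{ab}$. The models used satisfy $p_{uv}\le600D^2\ell/(\delta^2W_{\min})$.*

For communities of comparable volumes, the exponent in (b) is $O(\ell^2\delta^{-1}\log m)$. The next result shows that an optimal embedding may resemble noise at every fixed scale.

**Theorem 2.** *Fix $k$, $\delta$ and $\varepsilon>0$. Consider a sequence of graphs with $\delta$-assortative partitions in which every two communities are adjacent and $W_{\min}/(D\ell)\to\infty$, where $D$ is the maximum degree. Let the points $\mathcal E_0(v)$ be independent and uniform in $[0,1]^k$. With probability tending to $1$, there is an embedding $\mathcal E:V\to[0,1]^k$ with both scores zero and $\|\mathcal E(v)-\mathcal E_0(v)\|\le\varepsilon$ for all $v$.*

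If a small score is enough, then the margin, the adjacency condition and the bound on $W_{\min}$ can all be dropped.

**Theorem 3.** *Let the partition be merge-stable. Let $D\ge1$ be arbitrary, and let $h$ be the proportion of $\operatorname{vol}(V)$ carried by vertices of degree greater than $D$. For some $\mathcal E:V\to\mathbb R$ and some $\alpha$,*
$$\|\mathbf b_{\mathcal E}(\alpha)-\mathbf c\|_1=O\big((D\ell^2/m)^{1/4}+h\big),$$
*with an absolute implied constant. The same bound holds for the joint score of $\mathcal E$.*

Suppose that $\ell=o(\sqrt n)$. The bound is $o(1)$ if the maximum degree is $O(m/n)$. It is also $o(1)$ if $h\to0$ uniformly as $D\to\infty$, as for power laws with exponent above $2$. The split score then tends to zero too, provided that the proportions of internal and external edges stay bounded away from zero.

Our last result shows that $o(\sqrt n)$ cannot be replaced by $O(\sqrt n)$ in any fixed dimension.

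**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $k,t\ge1$ and $K\ge20\cdot15^k$ be integers, and let $q$ be sufficiently large. There is a connected graph on $n=2Kq^2$ vertices, with all degrees in $\{11Kt,21Kt\}$, such that:*

*(a) it has a unique partition of maximum modularity, which is $\frac12$-assortative and has $\ell=\sqrt{2Kn}$ communities;*

*(b) for this partition, both scores of every embedding in $\mathbb R^k$ are at least $C^{-k}$.*

*Part (b) remains true if the infimum in the scores is taken over all non-negative, non-increasing kernels $g$.*

In these graphs $W_{\min}/(D\ell)=11/(42K)$ for every $t$ and $q$. So the order $D\ell$ in Theorem 1(a) cannot be lowered either.

### 2.3 Illustration

Put a large set of vertices at one point, far from all others, and let it contain volume $y_a$ from $C_a$. For large $\alpha$ it behaves like an ordinary Chung-Lu graph, and it produces about $y_ay_b/\|y\|_1$ edges between $C_a$ and $C_b$.

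Take three communities of volume $W$, with $e_{12}=e_{23}=W/3$ and $e_{13}=0$. A single group $(W,W,W)$ gives about $W/3$ edges to each pair. The two groups $(W,W/2,0)$ and $(0,W/2,W)$ remove the edges between $C_1$ and $C_3$ and keep the other two counts. A step of this kind can lower any one count without changing the others. What remains is to pass from volumes to whole vertices and to cancel the resulting errors exactly.

## 3 The Construction

### 3.1 Algorithm

The input consists of numbers $\delta\in(0,1)$, $D\ge1$, $B\ge100D/\delta$ and $\xi\in(0,1]$, targets $e'_{ab}\ge0$, and a partition of $V$ into a set $Z$ and sets $C_{a,i}$, where $a\in[\ell]$ and $i\in[J]$. We require the following.

- **(I1)** All degrees outside $Z$ are at most $D$, and $\operatorname{vol}(C_{a,i})\ge150B\ell/\delta^2$ for all $a,i$.
- **(I2)** For each $i$, the numbers $e'_{ab}/J$ are $\delta$-assortative for the volumes $\operatorname{vol}(C_{a,i})$.
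- **(I3)** Either $Z=\emptyset$, or $\operatorname{vol}(Z)\ge\max\{B,\,3\max_{v\in Z}w_v\}$.

Here $\ell=1$ is allowed if $Z\ne\emptyset$. The basic case is $J=1$ and $Z=\emptyset$.

Put $\eta=\delta/100$ and $s=\lceil2/\delta\rceil$, so that $D\le\eta B$. A *type* is a vector $N$ of $\ell$ non-negative integers with sum $s$. For non-negative coefficients $z=(z_N)$ indexed by types, let
$$R_a(z)=\sum_Nz_NN_a,\qquad Q_{ab}(z)=\sum_Nz_N\frac{N_aN_b}{s}\quad(a\ne b).$$
Steps 1–3 are performed separately for each $i\in[J]$.

**Step 1:** Let $Y$ be a family witnessing (I2). Define $z$ as the sum over $y\in Y$ of $(1-\delta/2)\|y\|_1/(sB)$ times the multinomial distribution with $s$ trials and probabilities $y/\|y\|_1$.

**Step 2:** Modify $z$, keeping every $R_a(z)$ fixed, so that
$$Q_{ab}(z)=\max\Big\{0,\ (1-6\eta)\frac{e'_{ab}}{JB}-2s\Big\}.$$
Then round each $z_N$ up or down to an integer $\hat z_N$, changing each $R_a$ and each $Q_{ab}$ by at most $2s$.

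*Note:* The modification uses the exchange step of the pivotal method of Deville and Tillé [12]. The rounding is that of Beck and Fiala [13]. Its error does not depend on $\ell$, which is what gives the optimal order in Theorem 1.

**Step 3:** A *bundle* is a subset of one $C_{a,i}$ with volume in $[B,B+D)$. Partition $\bigcup_aC_{a,i}$ into *groups* of three kinds.

- For each type $N$ there are $\hat z_N$ *sites*. Each consists of $N_a$ bundles from $C_{a,i}$ for every $a$.
- For each $a<b$ there is one *dial*. Its first half lies in $C_{a,i}$ and its second half in $C_{b,i}$. Each half has volume in $[U_{ab},U_{ab}+D)$, where $U_{ab}=20\eta e'_{ab}/J+10sB$.
- For each $a$ there is one *remainder*, a subset of $C_{a,i}$ of volume at least $B$.

If $Z$ is non-empty, it is one further group.

**Step 4:** Give the groups arbitrary distinct centres in $\mathbb R^k$. Choose $\lambda,L>0$ so that all distances between centres lie in $[2\lambda,L-\lambda]$, and set
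$$\alpha=(L/\lambda)\ln(8m^2/\xi).$$
Fix a unit vector. Given $\theta\in[0,\lambda]^{\binom\ell2}$, put every group at its centre. Then move the second half of each dial for $a<b$ a distance $\theta_{ab}$ along the fixed vector.

**Step 5:** Let $F_{ab}(\theta)$ be the expected number of edges between $\bigcup_iC_{a,i}$ and $\bigcup_iC_{b,i}$. Choose $\theta$ so that $F_{ab}(\theta)=\max\{e'_{ab},\xi\}$ for all $a<b$.

The following statement is proved in Appendix A.

**Proposition 5.** *Under (I1)–(I3), all five steps can be carried out, for any choice of centres in Step 4. The resulting model is well defined and satisfies $p_{uv}\le4w_uw_v/B$.*

### 3.2 Consequences

**Proof of Theorem 1.** Take $J=1$, $Z=\emptyset$, $e'_{ab}=e_{ab}$ and $B=\delta^2W_{\min}/(150\ell)$. Then $B\ge100D/\delta$ and (I1)–(I3) hold. Since $\ell\le 2m/W_{\min}$, the number of groups is
$$\Gamma\le\frac{2m}{sB}+\ell^2\le\frac{152\,\ell m}{\delta W_{\min}}.$$
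Use the centres $2,4,\dots,2\Gamma$, with $\lambda=1$ and $L=2\Gamma$. By (2), $\|\mathbf b-\mathbf c\|_1\le\ell^2\xi/m$, and letting $\xi\to0$ gives (a). If all $e_{ab}\ge1$, then $\xi=1$ gives $\mathbf b=\mathbf c$, which is (b). Finally, $p_{uv}\le 4D^2/B$. ∎

*Note:* Under the assumptions of Theorem 1, any prescribed $\alpha>0$ gives $\mathbf b=\mathbf c$ in dimension $2\Gamma$. Place each group at a unit vector in its own coordinate plane, and open a dial by rotating its second half through an angle of up to $\pi/2$ in that plane. Different groups, and the halves of a fully open dial, are then at distance $d_{\max}=\sqrt2$, where $g$ vanishes. The proof in Section A.3 applies with $\xi=0$.

**Proof of Theorem 2.** Cut $[0,1]^k$ into a constant number $J$ of congruent cubes of diameter at most $\varepsilon$. Let $C_{a,i}$ consist of the vertices of $C_a$ that $\mathcal E_0$ sends to the $i$th cube. Its volume is a sum of independent variables in $[0,D]$ and has mean $W_a/J$. By Chernoff's bound, all these volumes are at least $(1-\delta/2)W_a/J$, except with probability at most
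$$J\ell\exp\Big(-\frac{\delta^2W_{\min}}{8JD}\Big)=o(1).$$
Assume that they are, and multiply the vectors in (3) by $(1-\delta/2)/J$. Since $1-\delta\le(1-\delta/2)^2$, condition (I2) holds for $e'_{ab}=e_{ab}$ with $\delta/2$ in place of $\delta$.

Run the algorithm with $\delta/2$, $Z=\emptyset$, $\xi=1$ and $B=200D/\delta$. Condition (I1) holds eventually because $W_{\min}/(D\ell)\to\infty$. Choose the centre of each group in the interior of its cube, and take $\lambda$ so small that no vertex leaves its cube. Then $\mathbf b=\mathbf c$, and every vertex is within $\varepsilon$ of its original position. ∎

**Proof of Theorem 3.** Put $\delta=(D\ell^2/m)^{1/4}$ and $B=100D/\delta$. We may assume that $\delta$ and $h$ are below a small absolute constant, as otherwise the bound is trivial. Both $D$ and $\ell^2$ are at most $\delta^4m$, and the maximum degree satisfies $w_{\max}\le D+2hm$.

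Build $Z$ in three stages. First take all vertices of degree greater than $D$. Next add vertices until $\operatorname{vol}(Z)\ge\max\{B,3w_{\max}\}$. Last, add the rest of every community whose remaining volume is below $150B\ell/\delta^2$. The last stage adds volume at most $150B\ell^2/\delta^2=15000\delta m$. Hence $\operatorname{vol}(Z)=O((\delta+h)m)$, and in particular $Z\neq V$.

Let $W'_a=\operatorname{vol}(C_a\setminus Z)$ and
$$e'_{ab}=\min\{e_{ab},\,(1-\delta)W'_aW'_b/(2m)\}.$$
These targets are $\delta$-assortative for the volumes $W'_a$, as the single vector $(W'_a)_a$ shows. By merge-stability,
$$\sum_{a<b}(e_{ab}-e'_{ab})\le\sum_{a,b}\frac{W_aW_b-(1-\delta)W'_aW'_b}{4m}\le\delta m+\operatorname{vol}(Z).$$
Apply Proposition 5 to the non-empty sets $C_a\setminus Z$, with $J=k=\xi=1$. The expected number of edges meeting $Z$ is at most $\operatorname{vol}(Z)$. Therefore
$$m\sum_{a<b}|b_{ab}-c_{ab}|\le\delta m+2\operatorname{vol}(Z)+\ell^2,$$
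and (1) and (2) finish the proof. ∎

## 4 The Lower Bound

Suppose that each community is labelled *left* or *right*. If the model has few edges between distinct communities on the same side, then in fixed dimension nearly all its left–right edges belong to only $O(n)$ pairs of communities. The next statement makes this precise. It is proved in Appendix B.

**Proposition 6.** *Place $n$ vertices in $\mathbb R^k$, and let $p_{uv}=x_ux_vg(d_{uv})$, where all $x_v>0$ and $g\ge0$ is non-increasing. Let $M$ be the sum of $p_{uv}$ over all unordered pairs. Let $H$ be the sum over pairs lying in distinct communities on the same side. For every $\Lambda\ge1$ there is a set $\mathcal X$ of at most $5\cdot15^kn$ left–right pairs of communities such that the total of $p_{uv}$ between all other left–right pairs of communities is at most*
$$2M/\Lambda+4\cdot15^k\sqrt{\Lambda MH}.$$

The rest of this section proves Theorem 4.

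### 4.1 The Graphs

Put $\rho=Kt$. Take $Kq$ left and $Kq$ right communities, each family indexed by $[K]\times\mathbb Z_q$. Index the vertices of each community by $\mathbb Z_q$. For each left community $(i,i')$, each right community $(j,j')$ and each $\tau\in\{0,\dots,t-1\}$, join vertex $j'+\tau$ of the former to vertex $i'+\tau$ of the latter. Every left–right pair of communities receives $t$ edges, and every vertex receives $\rho$ edges.

Inside each community put a $d$-regular graph whose second largest adjacency eigenvalue is at most $d/2$. We use $d=10\rho$ on the left and $d=20\rho$ on the right. Such graphs exist for large $q$ by Friedman's theorem [14]: for fixed even $d\ge4$, a random $d$-regular graph has second eigenvalue at most $2\sqrt{d-1}+1$ with probability tending to $1$.

The resulting graph is connected and has $m=8\rho n$ edges, of which $m/16$ are external. At most $1/11$ of the edges at any vertex are external, so the partition is $\frac12$-assortative.

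### 4.2 Modularity

Up to an additive constant, $m$ times the modularity of a partition is the sum of $\mathbf 1_{uv\in E}-w_uw_v/(2m)$ over the pairs $\{u,v\}$ lying in a common part. We compute the loss in this sum when our partition is replaced by another one, $\mathcal P$.

The partition $\mathcal P$ cuts each community into pieces. Call a piece a *core* if it has more than $q/2$ vertices, and let $r$ be the total number of vertices outside cores.

First consider pairs inside communities. At least $qr/4$ of them are separated by $\mathcal P$, since a vertex outside the cores is separated from at least $q/2$ vertices of its community. By the eigenvalue bound, a subset $S$ of a community sends at least $5\rho|S|(q-|S|)/q$ edges to the rest of that community. So at least a fraction $5\rho/q$ of the separated pairs are edges. Also $w_uw_v/(2m)\le14\rho/q^2\le\rho/(2q)$ for large $q$. The loss on these pairs is therefore at least $9\rho r/8$.

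Next consider pairs from two different communities. If both communities have cores and these lie in the same part of $\mathcal P$, the loss is at least $W_aW_b/(8m)-e_{ab}$. This is positive: for a left–right pair it equals $231t/128-t$, and otherwise $e_{ab}=0$. For all remaining pairs of communities, an edge inside a part of $\mathcal P$ has an endpoint outside the cores. These pairs gain at most $\rho r$ in total.

The total loss is thus positive unless $r=0$ and no two communities are merged. This proves (a).

### 4.3 The Score

Fix any embedding in $\mathbb R^k$ and any admissible kernel, and let $\varepsilon=\|\mathbf b-\mathbf c\|_1$. In Proposition 6 we have $M=m$. We also have $H\le\varepsilon m$, because $G$ has no edges between distinct communities on the same side.

Take $\Lambda=256$. There are $Kn/2$ left–right pairs of communities, and $\mathcal X$ contains at most half of them. The others carry at least $m/32$ edges of $G$. Hence
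$$\frac1{32}-\varepsilon\le\frac1{128}+64\cdot15^k\sqrt\varepsilon ,$$
which gives $\varepsilon\ge10^{-7}\,15^{-2k}$. By (1), this proves (b) for the joint score.

For the split score, let $\beta$ be the larger of the two $L^1$ distances between the normalized parts. Let $I$ and $I_0$ be the total internal proportions in $\mathbf b$ and $\mathbf c$. Rescale the two parts of $\mathbf c$ to have sums $I$ and $1-I$, and call the result $\mathbf c^*$. Then $\|\mathbf b-\mathbf c^*\|_1\le\beta$.

Let $\sigma$ be the linear functional that adds the entries involving only right communities and subtracts those involving only left communities. Both $\sigma(\mathbf b)$ and $\sigma(\mathbf c)$ equal the volume of the right side minus that of the left side, divided by $2m$. By construction, $\sigma(\mathbf c)=I_0/3$ and $\sigma(\mathbf c^*)=I/3$. Therefore $|I-I_0|\le3\beta$, and
$$\varepsilon\le\beta+2|I-I_0|\le7\beta.$$
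By (1), the average of the two divergences is at least $\beta^2/16\ge\varepsilon^2/784$. This completes the proof of Theorem 4. ∎

## 5 Future Directions

We have found the order of the threshold in each fixed dimension, but our constants depend exponentially on $k$. The true dependence remains open.

Theorem 1 guarantees $p_{uv}\le1$ once $W_{\min}$ is a large multiple of $D^2\ell$. We do not know whether the second factor of $D$ is needed for this.

Finally, our constructions never look at individual edges, so there is no reason to expect them to do well on the local score of [2]. It would be useful to know what a good divergence score and a good local score certify together.

## Appendix A — The Construction is Correct

We prove Proposition 5. We first build the groups, then estimate the weights, and finally tune the dials.

### A.1 Existence of the Groups

Fix $i$. In this subsection write $W_a$ for $\operatorname{vol}(C_{a,i})$ and $e_{ab}$ for $e'_{ab}/J$. A multinomial vector with probabilities $\pi$ has $\mathbb EN_a=s\pi_a$ and $\mathbb EN_aN_b=s(s-1)\pi_a\pi_b$. So after Step 1,
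$$R_a(z)\le\Big(1-\frac\delta2\Big)\frac{W_a}B,\qquad Q_{ab}(z)=\Big(1-\frac\delta2\Big)\Big(1-\frac1s\Big)\frac1B\sum_{y\in Y}\frac{y_ay_b}{\|y\|_1}\ge\frac{e_{ab}}B .$$

*Lowering one count.* Fix $a<b$ and $\gamma\in[0,1]$. For a type $N$ with $N_aN_b>0$, obtain $N'$ and $N''$ by replacing $(N_a,N_b)$ with $(N_a+N_b,0)$ and $(0,N_a+N_b)$, respectively. For every such $N$, transfer a fraction $\gamma$ of $z_N$ to $N'$ and $N''$ in the ratio $N_a:N_b$.

The vector $N$ is the convex combination of $N'$ and $N''$ with this ratio. Every coordinate is affine on the segment $N'N''$. So is every product of two distinct coordinates other than $N_aN_b$, because at least one of its factors is constant there. The transfer therefore multiplies $Q_{ab}$ by $1-\gamma$ and changes no other $Q$ and no $R$. Treating the pairs in turn gives the values required in Step 2.

*Rounding.* The linear forms $R_a$ and $Q_{ab}$ have non-negative coefficients. The coefficients of any one variable add up to at most $s+s/2\le2s$. Call a form *active* if its coefficients on the currently non-integer variables add up to more than $2s$.

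While non-integer variables exist, they outnumber the active forms. So we can move them along a line, keeping all active forms fixed, until one more of them reaches an integer. Repeat until all variables are integers. A form does not change while it is active, and it changes by at most $2s$ afterwards.

If $Q_{ab}(z)=0$, then $Q_{ab}(\hat z)=0$, since zero variables are never moved. In all cases, then,
$$(1-6\eta)e_{ab}-4sB\le B\,Q_{ab}(\hat z)\le(1-6\eta)e_{ab}. \tag{4}$$

*Cutting.* Form the bundles and the halves of the dials greedily, one vertex at a time. The volume that they need from $C_{a,i}$, together with $B$ for the remainder, is at most
$$(1+\eta)B\Big(\Big(1-\frac\delta2\Big)\frac{W_a}B+2s\Big)+\sum_{b\ne a}(20\eta e_{ab}+10sB+D)+B.$$
Since $\sum_{b\neq a} e_{ab}\le W_a$ and $21\eta\le\delta/4$, this is at most $(1-\delta/4)W_a+11sB\ell$. By (I1) and $s\le3/\delta$, it is at most $W_a$. So Step 3 can be carried out.

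### A.2 The Weights

Call a set $S$ of vertices a *stack* if it is mapped to a single point and $\operatorname{vol}(S)\ge3\max_{v\in S}w_v$. A stack has at least three vertices.

**Lemma 7.** *Suppose that $\alpha>0$, $d_{\max}>0$ and $V$ is partitioned into stacks. Then the weights exist, are unique, and depend continuously on the positions of the stacks.*

*Proof.* The weights $x_v=e^{\phi_v}$ correspond to the critical points of
$$\Psi(\phi)=\sum_{\{u,v\}}g(d_{uv})e^{\phi_u+\phi_v}-\sum_vw_v\phi_v .$$
Let $\Psi_S$ be the same expression for one stack $S$, on which $g=1$. Its Hessian is the quadratic form $\psi\mapsto\sum_{\{u,v\}\subseteq S} e^{\phi_u+\phi_v}(\psi_u+\psi_v)^2$. This is positive definite because $|S|\ge3$.

By [1, Appendix A], the weight equations have a positive solution if there are at least three vertices, all kernel values are positive, and the largest degree is less than the sum of the others. So $\Psi_S$ has a minimum. Being strictly convex, it tends to infinity as $\|\phi\|\to\infty$.

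Now $\Psi$ is $\sum_S\Psi_S$ plus a non-negative convex function. It therefore has a unique critical point, and its Hessian there is positive definite. Continuity follows from the implicit function theorem. ∎

**Lemma 8.** *Let $S$ be a stack of volume $U$, and let $\tau=2\max_{v\in S}w_v/U$. For distinct $u,v\in S$,*
$$x_v\le\frac{2w_v}{\sqrt U}\qquad\text{and}\qquad p_{uv}\le\frac{w_uw_v}{(1-\tau)^2U}.$$
*If each vertex of $S$ sends at most a fraction $\zeta$ of its expected degree outside $S$, then also $p_{uv}\ge(1-\tau)(1-\zeta)w_uw_v/U$.*

*Proof.* Let $X=\sum_{u\in S}x_u$. The number $\Phi=X+\sum_{u\notin S}x_ug(d_{uv})$ is the same for all $v\in S$, and $w_v=x_v(\Phi-x_v)$. If $x_v>\Phi/2$, then
$$U-w_v\le(X-x_v)\Phi<2x_v(X-x_v)\le2w_v ,$$
which is impossible for a stack. Hence $x_v\le\Phi/2$, and so $x_v\le2w_v/\Phi$.

Since $U\le X\Phi\le\Phi^2$, we obtain the first bound and also $x_v\le\tau\Phi$. Thus
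$$\frac{w_v}\Phi\le x_v\le\frac{w_v}{(1-\tau)\Phi},$$
and the upper bound on $p_{uv}=x_ux_v$ follows.

Under the last assumption, $x_v(\Phi-X)\le\zeta w_v\le\zeta x_v\Phi$, so $X\ge(1-\zeta)\Phi$. Therefore $U\ge(1-\tau)X\Phi\ge(1-\tau)(1-\zeta)\Phi^2$, which gives the lower bound. ∎

### A.3 Tuning

For every $\theta$, the sites, the halves of the dials, the remainders and $Z$ (if non-empty) are stacks of volume at least $B$. By Lemma 7 the model is well defined and the functions $F_{ab}$ are continuous. By Lemma 8, $p_{uv}\le4w_uw_vg(d_{uv})/B$ for all pairs.

Call a pair of vertices *far* if its distance is at least $\lambda$. Pairs from different groups are always far. As $d_{\max}\le L$, a far pair has $g(d_{uv})\le e^{-\alpha\lambda/L}=\xi/(8m^2)$. So far pairs contribute at most $\xi w_v/(mB)\le\eta w_v$ to the expected degree of $v$. In total they contribute at most $\xi/B\le\eta\xi$ edges.

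Lemma 8 now applies to each site with $\tau,\zeta\le\eta$. A site of type $N$ has volume between $sB$ and $(1+\eta)sB$. Its contribution to $F_{ab}$ is $BN_aN_b/s$ times a factor between
$$\frac{(1-\eta)^2}{1+\eta}\ge1-3\eta\qquad\text{and}\qquad\frac{(1+\eta)^2}{(1-\eta)^2}\le1+5\eta .$$
Sum (4) over $i\in[J]$. It follows that, for every $\theta$, the sites together contribute at least $(1-9\eta)e'_{ab}-4JsB$ and at most $(1-\eta)e'_{ab}$ to $F_{ab}$. The only other contributions come from far pairs and from the dials for $a<b$.

Suppose that $\theta_{ab}=\lambda$. Then the pairs across each of these dials are far, so
$$F_{ab}(\theta)\le(1-\eta)e'_{ab}+\eta\xi\le\max\{e'_{ab},\xi\}.$$

Suppose that $\theta_{ab}=0$. Then each of these $J$ dials is a single stack, and Lemma 8 applies to it with $\tau,\zeta\le\eta$. It contributes at least $(1-\eta)^2U_{ab}/2\ge0.45\,U_{ab}$. Hence
$$F_{ab}(\theta)\ge(1-9\eta)e'_{ab}-4JsB+9\eta e'_{ab}+4.5JsB\ge\max\{e'_{ab},\xi\}.$$

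Both inequalities hold whatever the other coordinates of $\theta$ are. The Poincaré–Miranda theorem [15] states that a continuous map $f:[0,\lambda]^P\to\mathbb R^P$ has a zero if each $f_j$ is non-negative on the face $\theta_j=0$ and non-positive on the face $\theta_j=\lambda$. Applying it to the functions $F_{ab}-\max\{e'_{ab},\xi\}$ completes Step 5. ∎

## Appendix B — Few Pairs of Communities Carry the Edges

We prove Proposition 6. The weights may be very uneven, so we first remove the pairs in which one vertex outweighs everything around it. This uses cones, as in Yao's construction [16]. The remaining pairs are treated one scale at a time, with a counting argument familiar from well-separated pair decompositions [17].

### B.1 Dominant Vertices

Say that $u$ *dominates* $v\ne u$ if
$$x_u>\Lambda\sum_{v'\ne u:\ d_{uv'}\le d_{uv}}x_{v'} .$$
The vertices dominated by $u$ have total weight less than $x_u/\Lambda$, as one sees by considering the farthest of them.

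A maximal set of unit vectors at mutual distances greater than $1/2$ has at most $5^k$ elements, by a volume comparison. So for each $v$ we can divide the other vertices into at most $5^k$ classes, such that two vertices in one class subtend an angle of at most $60^\circ$ at $v$. Vertices located at the same point as $v$ may be put in any class.

In each class select a nearest vertex that dominates $v$, if there is one. If this vertex and $v$ are on opposite sides, put their pair of communities in $\mathcal X$. This adds at most $5^kn$ pairs.

Suppose that $u$ dominates $v$ but was not selected, and let $u'$ be the vertex selected in its class. The angle bound and $d_{vu'}\le d_{vu}$ give $d_{uu'}\le d_{uv}$. Hence
$$p_{uv}\le p_{uu'}\,x_v/x_{u'} .$$
For a fixed ordered pair $(u,u')$, every $v$ that occurs here is dominated by $u'$. The sum of these $p_{uv}$ is thus at most $p_{uu'}/\Lambda$. Summing over $(u,u')$ bounds the total over all such pairs by $2M/\Lambda$.

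It remains to treat *balanced* pairs, in which neither vertex dominates the other.

### B.2 Leaders of Cubes

Translate the points so that all coordinates are positive, and consider half-open dyadic cubes of all sizes. Call two cubes of the same size *neighbours* if their distance is at most twice their diameter. A cube is its own neighbour.

The neighbours of a unit cube lie in a ball of radius $3.5\sqrt k$, and the unit ball has volume at most $(2\pi e/k)^{k/2}$. So every cube has at most $(3.5\sqrt{2\pi e})^k\le15^k$ neighbours.

The *content* of a cube is the set of vertices in it. If it includes left vertices, the *left leader* of the cube is the left community with the largest total weight in it, with ties broken by index. The *right leader* is defined likewise. For every ordered pair $(Q,Q')$ of neighbours, add to $\mathcal X$ the pair formed by the left leader of $Q$ and the right leader of $Q'$, if both exist.

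Leaders depend only on contents, so it suffices to count pairs of contents. The non-empty contents form a laminar family that includes $V$, and there are at most $2n-1$ of them. Each one other than $V$ is the content of a unique largest cube, which we call *maximal*.

Parents of neighbours are neighbours. By passing to parents, we see that every pair of non-empty contents of neighbours, other than $(V,V)$, occurs for two neighbours of which at least one is maximal. So we have added at most $1+2(2n-2)15^k\le4\cdot15^kn$ pairs. Altogether $|\mathcal X|\le5\cdot15^kn$.

### B.3 Summing over Scales

Fix $r>0$, and consider the unordered pairs of distinct vertices at distance at most $r$. Define three sums of $x_ux_v$:

- $M_r$ is the sum over all these pairs;
- $H_r$ is the sum over those lying in distinct communities on the same side;
- $T_r$ is the sum over the balanced left–right pairs among them whose pair of communities is not in $\mathcal X$.

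Use the dyadic cubes with diameter in $(r/2,r]$. Two vertices in one cube are within distance $r$, and two vertices within distance $r$ lie in neighbouring cubes.

Call $u$ *light* if $x_u\le\Lambda\sum_{v\ne u:\,d_{uv}\le r}x_v$. Both ends of a pair counted in $T_r$ are light, and $\sum_{u\text{ light}}x_u^2\le2\Lambda M_r$. If $X_Q$ is the total weight of the light vertices in $Q$, then
$$\sum_QX_Q^2\le2\Lambda M_r+2M_r\le4\Lambda M_r. \tag{5}$$

Let $Y_Q$ be the total weight of the vertices in $Q$ that belong to neither leader of $Q$. Suppose that the communities of one side have weights $\omega_a$ in $Q$, with sum $\omega$. Then
$$\big(\omega-\max_a\omega_a\big)^2\le\sum_a\omega_a(\omega-\omega_a)=2\sum_{a<b}\omega_a\omega_b .$$
Combining the two sides, at the cost of another factor $2$, gives
$$\sum_QY_Q^2\le4H_r. \tag{6}$$

In a pair counted in $T_r$, at least one vertex belongs to neither leader of its cube, for otherwise the pair of communities would be in $\mathcal X$. The other vertex is light. By the Cauchy–Schwarz inequality, (5) and (6),
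$$T_r\le\sum_{(Q,Q')\text{ neighbours}}Y_QX_{Q'}\le4\cdot15^k\sqrt{\Lambda M_rH_r}.$$

There are finitely many distances, and $g$ is non-negative and non-increasing. So there are radii $r_j>0$ and coefficients $\gamma_j\ge0$ such that $g(d_{uv})=\sum_j\gamma_j\mathbf 1_{d_{uv}\le r_j}$ for all pairs. In particular, $M=\sum_j\gamma_jM_{r_j}$ and $H=\sum_j\gamma_jH_{r_j}$. Applying Cauchy–Schwarz once more,
$$\sum_j\gamma_jT_{r_j}\le4\cdot15^k\sqrt{\Lambda MH}.$$
The left side is the total of $p_{uv}$ over the balanced left–right pairs whose pair of communities is not in $\mathcal X$. Adding the bound $2M/\Lambda$ from Section B.1 proves Proposition 6. ∎
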